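# Beyond Connectivity: Effective Conductance Determines the Linear Transferability of Contrastive Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier fitted to the contrastive representations of a source domain often predicts well on a distant target domain. Existing theory attributes this *linear transferability* to connectivity: each target class forms more positive pairs with its own source class than with the others. That theory gives only a sufficient condition, and it requires every datapoint to belong unambiguously to its cluster. We show that when ambiguous points are merely rare, connectivity cannot guarantee transfer for any algorithm. We then identify the quantity that decides whether transfer occurs. Viewing the positive-pair graph as an electrical network, we prove that linear probes on preconditioned spectral contrastive representations assign each target class to the source class with the largest *effective conductance* to it. Away from ties, this gives a necessary and sufficient condition for transfer. The result allows arbitrary additional pre-training data, domains that share no positive pair, and cross-domain links exponentially weaker than the links between classes. We also prove that ordinary logistic regression on unprocessed features obeys the same law when the regularization strength of the contrastive loss lies in an explicit window.

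## 1 Introduction

Contrastive learning pulls together the representations of positive pairs, such as two augmentations of one image, while keeping the representations spread out overall (Chen et al., 2020). The positive pairs define a weighted graph on the data. If this graph consists of internally well-connected clusters, and positive pairs rarely cross between clusters *on average*, then the spectral contrastive loss makes the clusters linearly separable (HaoChen et al., 2021).

The representations also relate different clusters to one another. A linear classifier trained on photos of dogs and cats can classify sketches of dogs and cats, although photos and sketches remain far apart in feature space (Shen et al., 2022). HaoChen et al. (2022) named this linear transferability and proved a guarantee for general graphs. Their classifier, preconditioned feature averaging (PFA), transfers if sketch dogs form sufficiently many more positive pairs with photo dogs than with photo cats. We call this the *connectivity criterion*.

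That guarantee strengthens the average assumption to a pointwise one: *every* datapoint must have almost all of its positive partners in its own cluster. The change looks technical, but it excludes every ambiguous image, such as a crop that shows only fur or grass. It also fails under continuous augmentations such as Gaussian noise (Section 2.1). Yet ambiguous images are a natural way for distant domains to be linked at all.

This paper determines when linear transferability holds under the average assumption. Give each edge of the graph an electrical conductance equal to its weight. Hold the unambiguous points of one source class at unit voltage, ground those of all other clusters, and measure the current entering each target class. This current is the *effective conductance* between the two classes. Our results are as follows.

- **A necessary and sufficient condition (Theorem 3.2).** After a label-free linear preconditioning, both feature averaging and logistic regression give almost every target point the label of the source class with the largest effective conductance to its cluster. This characterizes the failures of transfer as well as its successes. If all data lie in clusters, the averaging classifier is exactly PFA.
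- **The ordinary linear probe (Theorem 3.3).** With a suitable weight on the regularizer of the contrastive loss, logistic regression follows the same law without preconditioning.
- **Failure of the connectivity criterion (Theorem 3.4).** Under the average assumption, one graph can satisfy the criterion perfectly for two almost opposite labelings of the target. No algorithm can be accurate for both.

Theorem 3.2 also covers settings that earlier analyses do not reach. Let $\alpha$ bound the probability that a positive pair leaves a cluster. HaoChen et al. (2022) need cross-domain connections of order at least $\alpha^2$. With two domains and constant intra-cluster conductance, we allow connections as weak as $\exp(-o(1/\alpha))$. The source and target may also be small parts of a large pre-training distribution, linked only through other data.

The proof cannot use matrix perturbation bounds, because ambiguous points make the cross-cluster edges a perturbation of constant norm. We instead count the rare passages of a random walk between the domains. Every error in this count is proportional to the cross-domain conductance itself.

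**Additional related works.** The closest work is HaoChen et al. (2022). We take from it the setting, the loss, PFA, and the observation that powers of the feature covariance simulate a random walk. Shen et al. (2022) analyze a least-squares probe on stochastic block models. Garg et al. (2023) combine contrastive learning with self-training in a Gaussian model, and Qu and Xie (2024) study failures caused by misaligned connectivity. Saunshi et al. (2022) and HaoChen and Ma (2023) examine the role of the function class. Gradual domain adaptation (Kumar et al., 2020; He et al., 2023) also uses intermediate data, by self-training along an ordered sequence of domains.

Electrical networks underlie harmonic label propagation (Zhu et al., 2003), and our effective conductances are the edge weights of a Kron reduction (Dörfler and Bullo, 2013). The principle that such quantities give the transition rates between metastable sets is classical. See Chandler (1978), Bovier et al. (2002), Metzner et al. (2009), Beltrán and Landim (2010), Bianchi and Gaudillière (2016) and Berglund (2023). We borrow core sets, reactive paths and reflected walks from this literature. The particular estimate we need is proved in Appendix B. It has relative error, is independent of the size of the graph and of the number of clusters, and assumes nothing about the graph outside the clusters.

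## 2 Preliminaries

This section fixes the graph, the loss and the clustering assumptions, and then defines effective conductance. The symbol $\lesssim$ hides universal constants.

**The positive-pair graph.** Let $\mathcal X$ be a finite set of $N$ datapoints. Let $w(x,y)=w(y,x)$ be the probability of the positive pair $(x,y)$, with marginal $w(x)=\sum_y w(x,y)>0$. For sets, $w(A)$ and $w(A,A')$ denote the corresponding sums, and $\phi(A,A')=w(A,A')/w(A)$ is the expansion from $A$ to $A'$. We write $\int_A u=\sum_{x\in A}w(x)u(x)$. Operators act on $L^2(w)$, and $\|\cdot\|$ is the operator norm.

The Laplacian is
$$Lu(x)=u(x)-\sum_y \frac{w(x,y)}{w(x)}u(y).$$
Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_N\le2$, and we set $\lambda_i=\infty$ for $i>N$. *The walk* is the lazy random walk $(X_n)$ with transition operator $P=I-L/2$.

**Generalized spectral contrastive loss.** For $f:\mathcal X\to\mathbb R^k$ and $\sigma>0$, let
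$$\mathcal L_\sigma(f)=\sum_{x,y}w(x,y)\,|f(x)-f(y)|^2+\sigma\|\Sigma-I\|_F^2,\qquad \Sigma=\int_{\mathcal X}ff^\top ,$$
where $|\cdot|$ is the Euclidean norm. The *excess loss* of $f$ is $\mathcal L_\sigma(f)$ minus the minimum over all maps $\mathcal X\to\mathbb R^k$.

### 2.1 Clustering assumptions

Let $C_1,\dots,C_m$ be disjoint nonempty clusters. They need not cover the data. We write $Z=\bigcup_aC_a$ and call $B=\mathcal X\setminus Z$ the *background*. The background may have any mass and any structure.

**Assumption 2.1 (Average cross-cluster connections).** For some $\alpha\in(0,1)$ and every $a$, we have $\phi(C_a,\mathcal X\setminus C_a)\le\alpha$.

**Assumption 2.2 (Intra-cluster conductance).** For some $\gamma\in(0,1]$, every $a$, and every nonempty $A\subset C_a$ with $w(A)\le w(C_a)/2$, we have $\phi(A,C_a\setminus A)\ge\gamma$.

Assumption 2.2 is from HaoChen et al. (2022). In place of Assumption 2.1, they require $B=\emptyset$ and the *max-expansion* bound $\phi(\{x\},\mathcal X\setminus C_a)\le\alpha$ for every $x\in C_a$.

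To see how restrictive this is, suppose that any two datapoints are joined by a sequence of small edits, each changing the law of the positive partner by at most $\eta$ in total variation. Finely quantized images under Gaussian noise have this property with small $\eta$. Some edit moves from a cluster to its complement. The max-expansion bound then forces $(1-\alpha)-\alpha\le\eta$, so $\alpha$ is at least about $1/2$.

### 2.2 Cores and effective conductance

The unambiguous part of a cluster consists of points from which the walk is unlikely to escape soon.

**Definition 2.3 (Cores).** Let $t\ge1$ be an integer and let $t\alpha\le\delta\le1/2$. Subsets $C_a^\circ\subseteq C_a$ are *$(t,\delta)$-cores* if, for every $a$:

1. $w(C_a\setminus C_a^\circ)\le\delta\, w(C_a)$;
2. from each $x\in C_a^\circ$, the walk leaves $C_a$ within $t$ steps with probability at most $\delta$.

Under the max-expansion bound, the clusters themselves are cores with $\delta=t\alpha$. The next lemma, proved in Appendix A, shows that the average assumption also provides cores.

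**Lemma 2.4.** Under Assumptions 2.1 and 2.2, $(t,\delta)$-cores exist for $\delta=\max\{t\alpha,\ 12\log(e/\alpha)/(\gamma^2t)\}$, provided that this number is at most $1/2$.

**Definition 2.5 (Effective conductance).** Let $h_b(y)$ be the probability that the walk from $y$ visits a core and that the first core it visits, counting time zero, is $C_b^\circ$. For $a\ne b$, define the effective conductance and the effective expansion by
$$c(C_a,C_b)=\sum_{x\in C_a^\circ}\sum_{y}w(x,y)h_b(y),\qquad \phi_{\rm eff}(C_a,C_b)=\frac{c(C_a,C_b)}{w(C_a)} .$$

The function $h_b$ is the voltage when $C_b^\circ$ is held at one and the other cores at zero. Thus $c(C_a,C_b)$ is the current entering $C_a^\circ$. If the cores cover $\mathcal X$, then $\phi_{\rm eff}=\phi$. Cores appear only in the analysis, and no algorithm below uses them.

## 3 Main Results on Linear Transferability

Let $r\ge2$ and $m\ge 2r$. The source $S$ is the union of $r$ clusters $S_1,\dots,S_r$, and the target $T$ is the union of $r$ other clusters $T_1,\dots,T_r$. Points of $S_i\cup T_i$ have label $i$, and only source labels are observed. The target error $\mathcal E_T(g)$ is the fraction of $T$, measured by $w$, that a classifier $g$ mislabels.

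Throughout this section, Assumptions 2.1 and 2.2 hold and $(t,\delta)$-cores are fixed. We do not assume that corresponding classes are the most closely related ones. We only exclude ties.

**Assumption 3.1 (No ties).** There is $\Delta>0$ such that each $i$ has an index $j(i)$ with
$$\phi_{\rm eff}(T_i,S_{j(i)})\ge\phi_{\rm eff}(T_i,S_j)+\Delta\qquad\text{for all }j\ne j(i).$$

The *conductance rule* gives every point of $T_i$ the label $j(i)$. Let $\mathrm{Dis}(g)$ be the fraction of $T$ on which $g$ disagrees with this rule. We compare the margin $\Delta$ with the total conductance leaving the source:
$$\kappa=\sum_{j}\sum_{a:\,C_a\not\subseteq S}c(C_a,S_j),\qquad \rho=\frac{\kappa}{w(T)} .$$
We always have $\Delta\le\rho$, and $\kappa\le\alpha w(S)$ by Lemma A.1. When $m=2r$, the number $\rho$ is the average over target classes of $\sum_j\phi_{\rm eff}(T_i,S_j)$. In that case $\Delta/\rho$ is a relative margin, which is unchanged if all cross-domain conductances are scaled down together.

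We consider two standard probes on features $z:\mathcal X\to\mathbb R^k$. The *mean probe* predicts $\arg\max_j\langle z(x),\int_{S_j}z\rangle$. The *logistic probe* with parameter $\nu>0$ predicts $\arg\max_j(\Theta z(x))_j$, where $\Theta\in\mathbb R^{r\times k}$ minimizes
$$-\sum_j\int_{S_j}\log \mathrm{softmax}(\Theta z)_j+\frac\nu2\|\Theta\|_F^2 .$$
Every bound below holds as stated for the mean probe. For the logistic probe, its right-hand side is multiplied by $(1+1/\nu)^2$.

> **Algorithm 1 (Preconditioned probing).** The inputs are an encoder $f$, an integer $t\ge1$ and $\zeta\in(0,1]$.
>
> 1. From unlabeled data, compute $\Sigma=\int_{\mathcal X}ff^\top$ and $\Sigma_B=\int_Bff^\top$.
> 2. Set $M=\big(I-(1-\zeta)\Sigma^{t-1}\Sigma_B\big)^{-1}\Sigma^{t-1}$.
> 3. Fit the mean probe or the logistic probe to $z=M^{1/2}f$ on the source.

For the encoders we consider, $M$ exists and is positive semidefinite (Lemma C.1). The output is a linear classifier on $f$. If $B=\emptyset$, then $M=\Sigma^{t-1}$ and the mean probe is PFA. If $m=2r$, then $B$ is simply the pre-training data outside the source and target.

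**Theorem 3.2.** Suppose that Assumption 3.1 holds, $f$ minimizes $\mathcal L_2$, and $k$ is large enough that $\lambda_{k+1}\ge\gamma^2/2$. With $\zeta=e^{-\gamma^2t/12}$, the output $g$ of Algorithm 1 satisfies
$$\mathrm{Dis}(g)\lesssim\frac{\rho}{\Delta}\left(\delta+\frac{\log(e/\kappa)}{\gamma^2t}\right).$$
In particular, with the cores of Lemma 2.4,
$$\left|\,\mathcal E_T(g)-\sum_{i:\,j(i)\ne i}\frac{w(T_i)}{w(T)}\,\right|\ \lesssim\ \frac{\rho}{\Delta}\left(t\alpha+\frac{\log(e/\kappa)}{\gamma^2t}\right).\tag{1}$$
If $B=\emptyset$, the condition on $k$ holds for every $k\ge m$.

The proof is in Appendix D. For a constant relative margin, the right-hand side of (1) vanishes throughout the window
$$\gamma^{-2}\log(1/\kappa)\ll t\ll1/\alpha .$$
In this window, a target class of non-negligible mass is classified correctly **if and only if** its own source class has the largest effective conductance to it. The window is nonempty whenever $\kappa\ge\exp(-o(\gamma^2/\alpha))$. Apart from the quantities displayed, the bound does not depend on $N$, $r$, $m$ or the background. Remark E.1 shows that the logarithm of $1/\kappa$ is needed.

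The theorem is new even under the max-expansion bound. Theorem 3.4 of HaoChen et al. (2022) needs $\phi(T_i,S_i)\ge\tau\max\{\alpha^2,\phi(T_i,S_j)\}$ for $j\ne i$, with $\tau\gg r\gamma^{-8}\log^2(1/\alpha)$. For two domains and a fixed number of classes with comparable connections, (1) shows that any fixed ratio above one suffices and that the $\alpha^2$ requirement can be dropped.

### 3.1 Linear transferability without preconditioning

In practice, one usually fits logistic regression directly to the features. HaoChen et al. (2022) replaced this probe by PFA to make their analysis tractable. The next theorem shows that the loss itself performs the preconditioning when $\sigma$ is small.

**Theorem 3.3.** Suppose that Assumption 3.1 holds, $B=\emptyset$, $k\ge m$ and $w(S)\lesssim w(T)$. Let $f$ be any encoder with excess loss at most $\varepsilon$ for $\mathcal L_\sigma$, where $\sigma=2/t$. Then the probe $g$ fitted directly to $f$ satisfies
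$$\mathrm{Dis}(g)\lesssim\frac{\alpha}{\Delta}\left(\delta+\frac{\log(e/\kappa)}{\gamma^2t}\right)+\frac{\sqrt{\sigma\varepsilon}}{\Delta}.$$

For exact minimizers and the cores of Lemma 2.4, the bound vanishes when
$$\frac{\alpha^2}{\Delta}\ll\sigma\ll\frac{\gamma^2\Delta}{\alpha\log(1/\kappa)}.$$
Up to logarithms and factors of $\gamma$, this permits $\Delta$ as small as $\alpha^{3/2}$. The domains may therefore still be much more weakly linked than the classes within a domain.

### 3.2 Connectivity does not determine the target labels

One might hope to keep the connectivity criterion and use a better classifier. The following theorem, proved in Appendix E, rules this out.

**Theorem 3.4.** For every $\alpha\le1/2$, there is a graph with $\mathcal X=S_1\cup S_2\cup T$ and two partitions $T=T_1\cup T_2=T_1'\cup T_2'$ with the following properties.

1. Each partition satisfies Assumptions 2.1 and 2.2 with $\gamma=1/4$.
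2. In each partition, every target class has expansion at least $\alpha/7$ to its own source class and expansion zero to the other source class.
3. The two labelings disagree on at least a $1-\alpha$ fraction of $T$.

Hence every algorithm that receives the whole graph, the source labels and $T$ has expected target error at least $(1-\alpha)/2$ for one of the labelings. For the first labeling, as $\alpha\to0$, PFA on a minimizer of $\mathcal L_2$ with $k\ge4$ has target error $1-o(1)$ whenever $\log(1/\alpha)\ll t\ll1/\alpha$.

The reason is that all cross-domain edges may touch a tiny set of ambiguous points. Reassigning those points to other clusters reverses the connectivity. It leaves the cores, and hence the conductances between them, unchanged. Exchanging the names $T_1$ and $T_2$ gives an instance where PFA succeeds with no same-class cross-domain edge. The criterion is therefore neither sufficient nor necessary.

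### 3.3 Linear transferability through background data

Effective conductances can be estimated without solving the whole network. Fix $i$, and let $Y_i\subseteq\mathcal X$ contain $S_i^\circ\cup T_i^\circ$ and no point of another core. One may think of $Y_i$ as all data of class $i$, in any domain. Let
$$\Gamma_i=\min\Big\{\tfrac12\sum_{x,y\in Y_i}w(x,y)(v(x)-v(y))^2:\ v=1\text{ on }T_i^\circ,\ v=0\text{ on }S_i^\circ\Big\}$$
be the conductance inside $Y_i$. Let $\xi_i$ be the weight of the edges leaving $Y_i$, *not counting* edges between two source cores or between two target cores.

**Proposition 3.5.** We have
$$\sum_j\big|c(T_i,S_j)-\mathbf 1[j=i]\,\Gamma_i\big|\le2\xi_i.$$
Suppose also that $Y_i$ is a disjoint union of sets $A_0=S_i,A_1,\dots,A_D=T_i$ that each satisfy the condition in Assumption 2.2, with $w(A_{d-1},A_d)\ge\omega$ for all $d$. Then $\Gamma_i\ge\gamma^2\omega/(12D)$.

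For example, let $m=2r$ and suppose that every class has such a chain. Assume that $\xi_i\le\Gamma_i/4$ and that the ratios $\Gamma_i/w(T_i)$ are comparable. Then $j(i)=i$ and $\rho/\Delta=O(1)$, so (1) gives
$$\mathcal E_T(g)\lesssim t\alpha+\frac{\log(eD/(\gamma\omega))}{\gamma^2t}.$$
The source and target need not share a single positive pair. The algorithm is told neither the intermediate domains nor their order. The condition on $\xi_i$ becomes stricter as the chain grows, but the error bound grows only logarithmically in its length.

### 3.4 Linear transferability with restricted encoders

A neural network may be unable to represent the exact minimizer. Call $f$ *last-layer stationary* if $W=I$ is a critical point of $W\mapsto\mathcal L_2(Wf)$ on $\mathbb R^{k\times k}$. This holds at every critical point of the population loss, for every architecture whose last layer is linear and unconstrained.

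**Theorem 3.6.** Suppose that Assumption 3.1 holds and that $f$ is last-layer stationary with excess loss at most $\varepsilon$ for $\mathcal L_2$. For every $k$ and every $\zeta\in(0,1]$, the output $g$ of Algorithm 1 satisfies
$$\mathrm{Dis}(g)\lesssim\frac{\rho}{\Delta}\left(\delta+\frac{\log(e/\kappa)}{\gamma^2t}\right)+\frac{\zeta\,w(B)+\zeta^{-2}\big(\sqrt{t\varepsilon}+e^{-t\lambda_{k+1}/2}\big)\,w(S\cup T)}{t\Delta\,w(T)} .$$

When $B=\emptyset$ we can take $\zeta=1$. For domains of comparable mass, excess loss $\varepsilon\ll t\Delta^2$ then suffices.

**Limitations.** The results concern the spectral loss, population statistics and probes without an intercept. They say nothing about near-ties. Under their pointwise assumptions, HaoChen et al. (2022) obtain exponentially small errors, and they allow smaller margins when $m>2r$. We do not improve those bounds, and we report no experiments.

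## 4 Proof Sketch

**Key challenge.** The total source score that reaches the target is of order $t\kappa$. The links between classes, and the ambiguous points between them, can have mass exponentially larger than this. We therefore need error bounds proportional to $\kappa$.

### 4.1 Warmup case: when the cores cover the data

For a minimizer of $\mathcal L_2$, the PFA score of class $j$ at $x$ is $P^t\mathbf 1_{S_j}(x)$, up to an error exponentially small in $t$. This is the probability that the walk from $x$ is in $S_j$ at time $t$.

A stationary walk steps from $T_i$ to $S_j$ an expected $t\,w(T_i,S_j)/2$ times in $t$ steps. Condition on one such step. With probability $1-O(t\alpha)$, the walk stays in $T_i$ before it and in $S_j$ after it. Run backwards from that step, the walk mixes over $T_i$ in about $\gamma^{-2}\log(1/\kappa)$ steps. The score is therefore nearly constant on $T_i$ and close to $t\,\phi(T_i,S_j)/2$. Because we conditioned on the rare step first, all errors are relative.

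### 4.2 When there are ambiguous points

A step across a cluster boundary may now be undone at once, or may lead on to a third cluster. We therefore count complete *passages* from one core to the next. Their frequency is exactly half the effective conductance.

A new error appears, since the walk can be in $S$ without having reached a source core. Its size is $\int_S(1-h)$, where $h$ is the voltage that equals one on the source cores and zero on the others. The Poincaré inequality alone bounds this by a multiple of $\sqrt\kappa$, which would swamp the signal. Applying it to every truncation of $1-h$ gives $O(\gamma^{-2}\kappa\log(e/\kappa))$, which suffices.

### 4.3 When the background is arbitrary

A passage through the background can take far more than $t$ steps. Expanding $M$ as a geometric series shows that Algorithm 1 observes the walk every $t$ steps and stops at the first observation outside $B$. We match such observations with passages. The matching examines the two ends of a passage and the observations in $Z$ that interrupt it. It never needs a bound on the passage's duration, so the background needs no structure.

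## A Mixing inside clusters

Throughout the appendices, set
$$\lambda=\gamma^2/2,\qquad s=\big\lceil(4/\lambda)\log(e/\kappa)\big\rceil,\qquad \Xi=(\delta t+s)\kappa .$$
Write $\|u\|_1=\int_{\mathcal X}|u|$, and let $\bar u_a$ be the mean of $u$ on $C_a$. For $A\subseteq\mathcal X$, define
$$\mathcal D_A(u,v)=\tfrac12\sum_{x,y\in A}w(x,y)(u(x)-u(y))(v(x)-v(y)),\qquad\mathcal D_A(u)=\mathcal D_A(u,u).$$
We omit the subscript when $A=\mathcal X$, so that $\mathcal D(u,v)=\langle u,Lv\rangle$.

Let $P_a$ be the *reflected walk* on $C_a$, which stays put whenever $P$ would leave $C_a$. It is lazy and reversible with respect to $w$ restricted to $C_a$. Cheeger's inequality states that a reversible chain with conductance at least $\gamma$ has spectral gap at least $\gamma^2/2$ (Levin and Peres, 2017, Chapter 13). Applied to $2P_a-I$, it gives
$$\int_{C_a}(u-\bar u_a)^2\le\mathcal D_{C_a}(u)/\lambda .\tag{2}$$
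The nontrivial eigenvalues of $P_a$ therefore lie in $[0,1-\lambda/2]$. By Cauchy–Schwarz, every scalar or vector function with $|u|\le1$ satisfies
$$\int_{C_a}|P_a^nu-\bar u_a|\le(1-\lambda/2)^n\,w(C_a).\tag{3}$$

*Proof of Lemma 2.4.* Let $C_a^\circ$ be the set of points of $C_a$ from which the walk leaves $C_a$ within $t$ steps with probability at most $t\alpha$. Put $u(x)=P(x,\mathcal X\setminus C_a)$, so that $\bar u_a\le\alpha/2$. The probability of leaving within $t$ steps is at most $\sum_{n<t}P_a^nu(x)$. Hence every $x\in C_a\setminus C_a^\circ$ satisfies
$$\sum_{n<t}|P_a^nu(x)-\bar u_a|>t\alpha/2 .$$
The mean over $C_a$ of the $n$th summand is at most $\min\{\alpha,(1-\lambda/2)^n\}$. Splitting at $n=\lceil(2/\lambda)\log(1/\alpha)\rceil$ bounds the sum of these means by $(3\alpha/\lambda)\log(e/\alpha)$. Markov's inequality gives $w(C_a\setminus C_a^\circ)/w(C_a)\le6\log(e/\alpha)/(\lambda t)$. ∎

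Now fix any $(t,\delta)$-cores. Let $S^\circ$, $T^\circ$ and $Z^\circ$ be the unions of the source cores, the target cores and all cores. If $u$ vanishes on $C_a^\circ$, its support carries at most half of the mass of $C_a$, so $w(C_a)\bar u_a^2\le\frac12\int_{C_a}u^2$. Then (2) gives
$$\int_{C_a}u^2\le2\,\mathcal D_{C_a}(u)/\lambda .\tag{4}$$

Let $h$ be the sum of the $h_b$ over the source clusters. The next lemma bounds the mass on the wrong side of this voltage. Its truncation argument is of the kind used for capacitary inequalities (see Schlichting and Slowik, 2017).

**Lemma A.1.**

1. We have $\kappa=\mathcal D(h)\le\alpha w(S)$. Also, $\sum_{a\ne b}c(C_a,C_b)\le\alpha w(C_b)$ for every $b$.
2. We have $\int_S(1-h)+\int_{Z\setminus S}h\le s\kappa$.

*Proof.* (1) Off $Z^\circ$ we have $Lh_b=0$, and $c(C_a,C_b)=-\int_{C_a^\circ}Lh_b$ for $a\ne b$. Since $\int_{\mathcal X}Lh=0$,
$$\mathcal D(h)=\int_{S^\circ}Lh=-\int_{Z^\circ\setminus S^\circ}Lh=\kappa .$$
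A function that is harmonic off $Z^\circ$ minimizes $\mathcal D$ among functions with the same values on $Z^\circ$. Thus $\kappa\le\mathcal D(\mathbf 1_S)=w(S,\mathcal X\setminus S)\le\alpha w(S)$. The same argument with $h_b$ and $\mathbf 1_{C_b}$ gives the second claim.

(2) Let $(v,A)$ be either $(1-h,S)$ or $(h,Z\setminus S)$. In both cases $v$ is harmonic off $Z^\circ$, takes values in $\{0,1\}$ on $Z^\circ$, vanishes on the cores inside $A$, and has energy $\kappa$. For $\theta\in(0,1]$, put $v_\theta=\min\{v,\theta\}$. Truncation is nondecreasing and 1-Lipschitz, and $v_\theta=\theta v$ on $Z^\circ$. Therefore
$$\mathcal D(v_\theta)\le\mathcal D(v_\theta,v)=\int_{Z^\circ}v_\theta\,Lv=\theta\kappa .$$
Applying (4) to $v_\theta$ on each cluster in $A$ gives $\theta^2\,w(\{x\in A:v(x)\ge\theta\})\le2\theta\kappa/\lambda$. Hence
$$\int_Av\le\kappa+\int_\kappa^1\frac{2\kappa}{\lambda\theta}\,d\theta\le\frac{s\kappa}2 .$$
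Adding the two cases proves the claim. ∎

Since $\kappa\le\alpha\le\delta/t$, the definition of $s$ yields
$$(1-\lambda/2)^s\le\kappa^2\le\delta\kappa/t.\tag{5}$$

The following lemma says that the walk forgets where it entered a core, even if the entry points are rare.

**Lemma A.2.** For each $a$, let $g_a$ be a scalar or vector function supported on $C_a^\circ$, with mean $\bar g_a$ on $C_a$. Suppose that $|g_a|\le1$ and $\sum_a\|g_a\|_1\le\kappa$. Then, for every $u$ with $|u|\le1$,
$$\sum_{n=0}^{t-1}\sum_a\|P^ng_a-\bar g_a\mathbf 1_{C_a}\|_1\lesssim\Xi,\qquad \sum_{n=0}^{t-1}\sum_a\int_{C_a}|g_a|\,|P^nu-\bar u_a|\lesssim\Xi .$$

*Proof.* In either sum, the terms with $n<s$ contribute at most $2s\kappa$.

The walk and the reflected walk can be coupled until the former leaves $C_a$. For $x\in C_a^\circ$ and $n\le t$, this gives
$$\sum_y|P^n(x,y)-P_a^n(x,y)|\le2\delta.$$
Thus $|P^nu-P_a^nu|\le2\delta$ on $C_a^\circ$. By reversibility, $w(y)P^ng_a(y)=\sum_xw(x)g_a(x)P^n(x,y)$, and likewise for $P_a$. Thus also $\|P^ng_a-P_a^ng_a\|_1\le2\delta\|g_a\|_1$, where $P_a^ng_a$ is extended by zero.

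By (3) and (5), each term with $n\ge s$ in either sum is at most $2\delta\|g_a\|_1+(\delta\kappa/t)w(C_a)$. These terms add up to at most $3\delta t\kappa$. ∎

## B Relationship between the random walk and effective conductance

Let $\mathbf 1_B$ also denote multiplication by the indicator of $B$, and define
$$U_\zeta=\sum_{n\ge0}\big((1-\zeta)P^t\mathbf 1_B\big)^nP^t,\qquad J=\min\{n\ge1:X_{nt}\in Z\}.$$
If $X_0\in Z$, then $J$ is almost surely finite by recurrence. For $x\in Z$ and $\psi$ supported on $Z$,
$$U_\zeta\psi(x)=\mathbb E_x\big[(1-\zeta)^{J-1}\psi(X_{Jt})\big].\tag{6}$$

The following proposition is the main estimate of the paper.

**Proposition B.1.** Let $\psi:\mathcal X\to\mathbb R^r$ vanish outside $S$ and satisfy $|\psi|\le1$. Let $\bar\psi_j$ be its mean on $S_j$. Then
$$\sum_i\int_{T_i^\circ}\Big|U_\zeta\psi-\frac t2\sum_j\phi_{\rm eff}(T_i,S_j)\,\bar\psi_j\Big|\lesssim\Xi+\zeta\,w(B).$$

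*Proof.* Let $(X_n)_{n\in\mathbb Z}$ be the stationary walk. Given $X_n$, its past and future are independent, and the reversed past is again a walk with transition operator $P$.

A *passage* from $C_a$ to $C_b$, where $a\ne b$, is a time interval $[p,q]$ with $X_p\in C_a^\circ$, $X_q\in C_b^\circ$ and $X_n\notin Z^\circ$ for $p<n<q$. Given $X_0=x\in C_a^\circ$, such a passage starts at time zero with probability $Ph_b(x)$, and
$$\int_{C_a^\circ}Ph_b=c(C_a,C_b)/2.\tag{7}$$
A *crossing* is a passage from a target cluster to a source cluster. A *checkpoint* is a time $n\in t\mathbb Z$ with $X_n\in Z$. A *leg* is the interval between two consecutive checkpoints. For a passage $[p,q]$, put $p^-=t\lfloor p/t\rfloor$ and $q^+=t\lceil q/t\rceil$.

Consider a family of finite time intervals that is determined by the trajectory and commutes with shifts by $t$. Its *rate* is the expected number of its members whose left endpoint lies in $[0,t)$. By summing over shifts and using stationarity, the left endpoint may be replaced by any other time attached to the interval in a shift-compatible way. The same holds for weighted counts. In particular, a shift-compatible injection from one family into another bounds the first rate by the second. This is the mass-transport principle on $\mathbb Z$ (Lyons and Peres, 2016, Chapter 8).

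Put $\kappa_0=\sum_{i,j}c(T_i,S_j)\le\kappa$. By (7), a crossing starts at a given time with probability $\kappa_0/2$. By stationarity, one ends at a given time with the same probability. Crossings thus have rate $t\kappa_0/2$.

**Step 1: most crossings are good.** Call a crossing $[p,q]$ from $T_i$ to $S_j$ *good* if the following hold, and *bad* otherwise.

- (a) $X_{p^-}\in T_i^\circ$.
- (b) $X_n\in S_j$ for all $q\le n\le q^+$.
- (c) No checkpoint lies strictly between $p$ and $q$.

Let $g_i=\mathbf 1_{T_i^\circ}Ph$, so that $\sum_i\|g_i\|_1=\kappa_0/2$. The crossings that violate (a) have rate
$$\sum_{n<t}\sum_i\int_{\mathcal X\setminus T_i^\circ}P^ng_i\ \le\ \sum_{n<t}\sum_i\|P^ng_i-\bar g_i\mathbf 1_{T_i}\|_1+\frac{\delta t\kappa_0}2\ \lesssim\ \Xi,$$
by Lemma A.2. By the Markov property at $q$, those that violate (b) have rate at most $\delta t\kappa_0/2$.

Map a crossing that violates (c) to its first interior checkpoint. This map is injective. At that checkpoint, the next core to be visited is a source core and the last core visited is not. These crossings therefore have rate at most $\int_Zh(1-h)$, which is at most $s\kappa$ by Lemma A.1.

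Let $\mathcal N$ be the set of crossings with $0\le p<t$, and let $N_{\rm bad}$ count its bad members. We have shown that $\mathbb EN_{\rm bad}\lesssim\Xi$.

Suppose $[p,q]\in\mathcal N$ is good. Then $X_0\in T^\circ$ by (a), and $Jt=q^+$ by (b) and (c). No later crossing belongs to $\mathcal N$, since it would start in a target core at a time in $[q,t)$, contradicting (b). Hence $\mathcal N$ has at most one good member. Let $\mathcal G$ be the event that it has one. Then
$$\mathcal G\subseteq\mathcal A:=\{X_0\in T^\circ,\ X_{Jt}\in S\},\qquad\Pr(\mathcal G)=t\kappa_0/2-\mathbb EN_{\rm bad}.\tag{8}$$

**Step 2: good crossings account for almost all of $\mathcal A$.** The probability of $\mathcal A$ is the rate of legs that start in $T^\circ$ and end in $S$. If such a leg visits $S^\circ$, its first visit ends a passage $[p,q]$ from a non-source cluster $C_a$, and this passage is contained in the leg. Different legs give different passages. There are three cases.

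- The cluster $C_a$ is a target cluster. The passage is then a crossing, so these legs have rate at most $t\kappa_0/2$.
- The cluster $C_a$ lies outside $S\cup T$. The time $p^-$ is either the start of the leg or an interior multiple of $t$. So $X_{p^-}\in T^\circ\cup B$, and in particular $X_{p^-}\notin C_a$. Given the passage, the reversed walk from $X_p\in C_a^\circ$ does this with probability at most $\delta$. By (7), these legs have rate at most $\delta t\kappa/2$.
- The leg never visits $S^\circ$. It then ends at a point of $S$ while the last core visited is not a source core. These legs have rate at most $\int_S(1-h)\le s\kappa$.

Thus $\Pr(\mathcal A)\le t\kappa_0/2+\Xi$. Together with (8), this gives $\Pr(\mathcal A\setminus\mathcal G)\lesssim\Xi$.

**Step 3: averaging at the two ends.** Define
$$V=\mathbf 1[X_0\in T^\circ]\,\psi(X_{Jt}),\qquad V'=\sum_{[p,q]\in\mathcal N}\psi(X_{q^+}).$$
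The vector $V$ vanishes outside $\mathcal A$. On $\mathcal G$, it equals the term of $V'$ that belongs to the good crossing. Hence
$$\mathbb E|V-V'|\le\Pr(\mathcal A\setminus\mathcal G)+\mathbb EN_{\rm bad}\lesssim\Xi .$$

By the Markov property at $q$, we can replace $\psi(X_{q^+})$ by $P^{q^+-q}\psi(X_q)$ without changing $\mathbb E[V'\mid X_0]$. Next, replace this term by $\bar\psi_j$ when the crossing ends in $S_j$, and call the resulting sum $V''$.

For $x\in S_j^\circ$, let $g_j'(x)$ be the probability that a crossing ends at time zero, given $X_0=x$. Then $\sum_j\|g_j'\|_1=\kappa_0/2$. Counting crossings by their right endpoints, the expected cost of the second replacement is at most
$$\sum_{n<t}\sum_j\int_{S_j^\circ}g_j'\,|P^n\psi-\bar\psi_j|\lesssim\Xi,$$
by Lemma A.2.

Finally,
$$\mathbb E[V''\mid X_0=\cdot\,]=\sum_{n<t}\sum_iP^n\hat g_i,\qquad\text{where }\ \hat g_i=\mathbf 1_{T_i^\circ}\sum_j(Ph_{S_j})\,\bar\psi_j .$$
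We have $|\hat g_i|\le g_i$. By (7), the mean of $\hat g_i$ on $T_i$ is $\frac12\sum_j\phi_{\rm eff}(T_i,S_j)\bar\psi_j$. Applying Lemma A.2 once more and collecting the three errors gives
$$\sum_i\sum_{x\in T_i^\circ}w(x)\Big|\mathbb E_x\psi(X_{Jt})-\frac t2\sum_j\phi_{\rm eff}(T_i,S_j)\bar\psi_j\Big|\lesssim\Xi .$$

**Step 4: damping.** By (6), $|U_\zeta\psi(x)-\mathbb E_x\psi(X_{Jt})|\le\zeta\,\mathbb E_x[J-1]$ for $x\in Z$. By stationarity,
$$\sum_{x\in Z}w(x)\,\mathbb E_x[J-1]=\sum_{n\ge1}\Pr\big(X_{-nt}\in Z,\ X_{-lt}\in B\text{ for }0\le l<n\big)\le w(B),$$
because these events are disjoint and each implies $X_0\in B$. This completes the proof. ∎

## C Relationship between contrastive representations and the random walk

Define $F:\mathbb R^k\to L^2(w)$ by $(Fv)(x)=\langle f(x),v\rangle$. Then $\Sigma=F^*F$ and $\Sigma_B=F^*\mathbf 1_BF$. The *kernel operator* of $f$ is $K=FF^*$, which acts by $Ku(x)=\sum_yw(y)\langle f(x),f(y)\rangle u(y)$. Expanding the loss as in HaoChen et al. (2022) gives
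$$\mathcal L_\sigma(f)=2\operatorname{tr}(KL)+\sigma(\operatorname{tr}K^2-2\operatorname{tr}K+k)=\sigma\|K-(I-L/\sigma)\|_{\rm HS}^2+\text{const},\tag{9}$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. As $f$ varies, $K$ ranges over all positive semidefinite operators of rank at most $k$.

The first lemma shows that the features built by Algorithm 1 have a kernel operator close to $U_\zeta$.

**Lemma C.1.** Let $f$ be last-layer stationary with excess loss at most $\varepsilon$ for $\mathcal L_2$. Then $M$ exists and is positive semidefinite. The kernel operator $G$ of $M^{1/2}f$ satisfies
$$\|G-U_\zeta\|\le\zeta^{-2}\big(\sqrt{t\varepsilon/2}+e^{-t\lambda_{k+1}/2}\big).$$

*Proof.* We have
$$\mathcal L_2(Wf)=2\operatorname{tr}\big((W\Sigma W^\top)^2\big)-4\operatorname{tr}(WF^*PFW^\top)+2k.$$
Its gradient at $W=I$ is $8(\Sigma^2-F^*PF)$, so $F^*PF=\Sigma^2$. Let $\Pi=F\Sigma^+F^*$ be the orthogonal projection onto the range of $F$. Then $\Pi P\Pi=FF^*=K$.

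Let $\mu_i$ and $\hat\mu_i$ be the eigenvalues of $P$ and $K$ in decreasing order, padded with zeros. By the min-max principle, $0\le\hat\mu_i\le\mu_i\le1$. Since $\operatorname{tr}(KP)=\operatorname{tr}K^2$, equation (9) and the Eckart–Young theorem show that the excess loss equals $2\sum_{i\le k}(\mu_i^2-\hat\mu_i^2)$.

Consider $\chi(\mu)=\max\{\mu^t-\mu_{k+1}^t,0\}$, which is convex on $[0,1]$ and vanishes at zero. A unit eigenvector $u$ of $K$ with eigenvalue $\hat\mu>0$ lies in the range of $\Pi$, so $\langle u,Pu\rangle=\hat\mu$. Jensen's inequality gives $\langle u,\chi(P)u\rangle\ge\chi(\hat\mu)$. Hence $\operatorname{tr}(\chi(P)\chi(K))\ge\operatorname{tr}\chi(K)^2$, and
$$\|\chi(P)-\chi(K)\|_{\rm HS}^2\le\sum_{i\le k}\big(\chi(\mu_i)^2-\chi(\hat\mu_i)^2\big)\le t\sum_{i\le k}(\mu_i^2-\hat\mu_i^2)\le\frac{t\varepsilon}2 .$$
The middle inequality uses $(\chi^2)'(\mu)\le2t\mu$. Both $P^t-\chi(P)$ and $K^t-\chi(K)$ lie between $0$ and $\mu_{k+1}^tI$. Therefore
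$$\|K^t-P^t\|\le\sqrt{t\varepsilon/2}+e^{-t\lambda_{k+1}/2}.$$

Since $0\preceq\Sigma_B\preceq\Sigma\preceq I$, the series $M=\sum_{n\ge0}(1-\zeta)^n(\Sigma^{t-1}\Sigma_B)^n\Sigma^{t-1}$ converges, and each of its terms is positive semidefinite. Put $Q=(1-\zeta)\mathbf 1_B$. From $K^t=F\Sigma^{t-1}F^*$ we obtain $G=FMF^*=(I-K^tQ)^{-1}K^t$. Also, $U_\zeta=P^t(I-QP^t)^{-1}$. Consequently
$$G-U_\zeta=(I-K^tQ)^{-1}(K^t-P^t)(I-QP^t)^{-1}.$$
Each inverse has norm at most $1/\zeta$, which proves the lemma. ∎

The second lemma shows that a small $\sigma$ has the same effect as preconditioning.

**Lemma C.2.** Suppose that $B=\emptyset$. Then $\lambda_m\le2\alpha$ and $\lambda_{m+1}\ge\lambda$. If also $k\ge m$, $t\ge s$, and $f$ has excess loss at most $\varepsilon$ for $\mathcal L_{2/t}$, then
$$\|K-P^t\|\le\sqrt{t\varepsilon/2}+(t\alpha)^2 .$$

*Proof.* A function $u$ that is constant on each cluster satisfies
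$$\mathcal D(u)\le2\sum_a\bar u_a^2\,w(C_a,\mathcal X\setminus C_a)\le2\alpha\int_{\mathcal X} u^2.$$
A function with mean zero on each cluster satisfies $\mathcal D(u)\ge\lambda\int_{\mathcal X} u^2$, by (2). The two eigenvalue bounds follow from the min-max principle.

Let $K_*$ be the positive part of $I-tL/2$. Since $t\lambda\ge4$, its rank is at most $m\le k$. It is the Hilbert–Schmidt projection of $I-tL/2$ onto the convex cone of positive semidefinite operators. It therefore attains the minimum in (9), and the projection inequality gives $\|K-K_*\|_{\rm HS}^2\le t\varepsilon/2$.

The operators $K_*$ and $P^t$ have a common eigenbasis. For $i\le m$, put $x=\lambda_i/2\le\alpha$. Since $t\alpha\le1/2$, their eigenvalues differ by $(1-x)^t-(1-tx)\in[0,(t\alpha)^2/2]$. For $i>m$, they differ by at most $(1-\lambda/2)^t\le\kappa^2\le\alpha^2$. ∎

## D Proofs of Theorems 3.2, 3.3 and 3.6

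All three results follow from the next theorem, which applies to any features whose kernel operator is close to $U_\zeta$.

**Theorem D.1.** Suppose that Assumptions 2.1, 2.2 and 3.1 hold. Let the kernel operator $G$ of the features $z$ satisfy $\|G-U_\zeta\|\le\eta$, and put
$$\Xi'=\Xi+\zeta w(B)+\eta\,w(S\cup T).$$
Then the mean probe on $z$ satisfies $\mathrm{Dis}(g)\lesssim\Xi'/(t\Delta w(T))$. The logistic probe satisfies the same bound multiplied by $(1+1/\nu)^2$.

*Proof.* Since $\Delta w(T)\le\kappa$, the claim is trivial if $t<s$. Assume $t\ge s$. Write $\phi_{ij}=\phi_{\rm eff}(T_i,S_j)$ and $\phi_i=(\phi_{ij})_j\in\mathbb R^r$.

Let $\psi$ be supported on $S$ with $|\psi|\le\sqrt2$. By Cauchy–Schwarz,
$$\int_{S\cup T}|(G-U_\zeta)\psi|\le\sqrt2\,\eta\,w(S\cup T).\tag{10}$$
Combining this with Proposition B.1 gives
$$\sum_i\int_{T_i^\circ}\Big|G\psi-\frac t2\sum_j\phi_{ij}\bar\psi_j\Big|\lesssim\Xi' .\tag{11}$$

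*The mean probe.* Let $y$ equal the basis vector $e_j$ on $S_j$ and vanish outside $S$. The vector of scores is $Gy$, and (11) compares it with $t\phi_i/2$ on $T_i^\circ$. If the prediction at $x\in T_i^\circ$ is not $j(i)$, then $|Gy(x)-t\phi_i/2|\ge t\Delta/4$. By Markov's inequality, such points have mass $O(\Xi'/(t\Delta))$. The points of $T\setminus T^\circ$ have mass at most $\delta w(T)\le\delta\kappa/\Delta\le\Xi/(t\Delta)$. This proves the first claim.

*The logistic probe.* The first-order condition for $\Theta$ shows that the logits are $\Theta z=G\psi/\nu$, where
$$\psi=\mathbf 1_S\big(y-\mathrm{softmax}(G\psi/\nu)\big),\qquad|\psi|\le\sqrt2 .\tag{12}$$
In view of (11), it remains to estimate the means $\bar\psi_j$.

From $x\in S_j^\circ$, the walk stays in $S_j$ for $t$ steps with probability at least $1-\delta$. On that event $J=1$ and the walk agrees with the reflected walk. By (6), $|U_\zeta\psi-P_{S_j}^t\psi|\lesssim\delta$ on $S_j^\circ$. Using (3), (5) and the bound on $w(S_j\setminus S_j^\circ)$, we obtain
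$$\int_{S_j}|G\psi-\bar\psi_j|\lesssim\delta\,w(S_j)+d_j,\qquad d_j:=\int_{S_j}|(G-U_\zeta)\psi| .$$
Put $\Phi(v)=v+\mathrm{softmax}(v/\nu)$. Softmax is 1-Lipschitz, so averaging (12) over $S_j$ gives
$$|\Phi(\bar\psi_j)-e_j|\lesssim\big(\delta+d_j/w(S_j)\big)/\nu .$$
The map $\Phi$ is the gradient of a 1-strongly convex function. It is therefore bijective with a 1-Lipschitz inverse. The same bound thus holds for $|\bar\psi_j-v_j|$, where $v_j=\Phi^{-1}(e_j)$.

The coordinates of $v_j$ sum to zero, and $\Phi$ commutes with permutations of the coordinates. Hence $v_j=\theta(e_j-\mathbf 1/r)$ for a number $\theta$ that does not depend on $j$. Now $\Phi(v_j)-\Phi(0)=e_j-\mathbf 1/r$. Monotonicity of $\Phi$ gives $\theta>0$, and its Lipschitz bound gives $\theta\ge(1+1/\nu)^{-1}$.

Replacing $\bar\psi_j$ by $v_j$ in (11) costs at most
$$\frac t2\sum_{i,j}c(T_i,S_j)\,|\bar\psi_j-v_j|\lesssim\frac1\nu\Big(\delta t\kappa+t\alpha\sum_jd_j\Big)\lesssim\frac{\Xi'}\nu,$$
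by Lemma A.1, inequality (10) and $t\alpha\le1$. Therefore
$$\sum_i\int_{T_i^\circ}\Big|G\psi-\frac{\theta t}2\Big(\phi_i-\frac{\sum_j\phi_{ij}}r\,\mathbf 1\Big)\Big|\lesssim(1+1/\nu)\,\Xi' .$$
The comparison vector has its largest coordinate at $j(i)$, with margin at least $\theta t\Delta/2$. We conclude as for the mean probe. ∎

*Proof of Theorem 3.6.* Combine Theorem D.1 with Lemma C.1. Note that $\Xi/(t\Delta w(T))=(\rho/\Delta)(\delta+s/t)$ and that $s\lesssim\gamma^{-2}\log(e/\kappa)$. ∎

*Proof of Theorem 3.2.* The bound is trivial unless $t\ge2s$. A minimizer is last-layer stationary, so Theorem 3.6 applies with $\varepsilon=0$. Since $\zeta=e^{-\lambda t/6}$,
$$\zeta+\zeta^{-2}e^{-t\lambda_{k+1}/2}\le2e^{-\lambda t/6}\le2\kappa .$$
The last term in Theorem 3.6 is thus at most $2\rho/(t\Delta)$, and the first term absorbs it.

The target error of the conductance rule is the sum appearing in (1), and it differs from $\mathcal E_T(g)$ by at most $\mathrm{Dis}(g)$. Inequality (1) now follows from Lemma 2.4 and $\kappa\le\alpha$. The final assertion of the theorem is part of Lemma C.2. ∎

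*Proof of Theorem 3.3.* We have $\Delta\le\rho\le\alpha w(S)/w(T)\lesssim\alpha$, so we may assume $t\ge s$. Since $B=\emptyset$, we have $U_\zeta=P^t$. Theorem D.1 and Lemma C.2 give
$$\mathrm{Dis}(g)\lesssim\frac\alpha\Delta\Big(\delta+\frac st\Big)+\frac{(t\alpha)^2+\sqrt{t\varepsilon}}{t\Delta}.$$
The claim follows from $t\alpha\le\delta$ and $\sigma=2/t$. ∎

## E Proofs of Theorem 3.4 and Proposition 3.5

*Proof of Theorem 3.4.* Let $\beta=\alpha/20$, and take six vertices $u_j,v_j,x_j$ for $j\in\{1,2\}$. The edges are
$$w(x_j,u_j)=\beta,\qquad w(x_j,v_j)=\beta,\qquad w(x_j,v_{3-j})=2\beta,$$
together with self-loops at $u_j$ and $v_j$ that give each of these four vertices mass $1/4-2\beta$. Then $w(x_j)=4\beta$, and the total mass is one. Set
$$S_j=\{u_j\},\qquad T_j=\{v_j,x_j\},\qquad T_j'=\{v_{3-j},x_j\}.$$

The weights leaving $S_j$, $T_j$ and $T_j'$ are $\beta$, $5\beta$ and $3\beta$. Each source class has mass at least $1/5$, and each target class has mass $1/4+2\beta\in[1/4,3/10]$. This verifies Assumption 2.1. The only nonempty subset of a target class with at most half of its mass is $\{x_j\}$. It sends at least a quarter of its weight to the rest of the class, which verifies Assumption 2.2.

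In both partitions, class $j$ has exactly one edge to the source, namely $x_ju_j$. Its expansion to $S_j$ is at least $3\beta\ge\alpha/7$. The labelings disagree at $v_1$ and $v_2$, which carry at least a $1-16\beta\ge1-\alpha$ fraction of $T$. An algorithm receives the same input for both labelings, so its two expected errors sum to at least $1-\alpha$.

For the first labeling and $t\alpha\le1/2$, the singletons $\{u_j\}$ and $\{v_j\}$ are $(t,t\alpha)$-cores. We have $h_{S_j}(x_j)=1/4$ and $h_{S_j}(x_{3-j})=0$. Therefore
$$c(T_j,S_j)=\beta/4,\qquad c(T_j,S_{3-j})=\beta/2 .$$
The conductance rule mislabels both classes, with $\rho=3\Delta$ and $\kappa=3\beta/2$. By Theorem 3.2, PFA has target error $1-O(t\alpha+\log(e/\alpha)/t)$. ∎

*Proof of Proposition 3.5.* Let $v:Y_i\to[0,1]$ attain $\Gamma_i$, and extend it by zero. Then $v=1$ on $T_i^\circ$ and $v=0$ on every other core. Since $Lh_{S_j}=0$ off the cores,
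$$-c(T_i,S_j)=\mathcal D(v,h_{S_j})=\mathcal D_{Y_i}(v,h_{S_j})+\sum_{x\in Y_i,\ y\notin Y_i}w(x,y)\,v(x)\big(h_{S_j}(x)-h_{S_j}(y)\big).$$
By minimality, $\mathcal D_{Y_i}(v,u)=0$ whenever $u$ vanishes on $S_i^\circ\cup T_i^\circ$. Take $u=h_{S_j}$ for $j\ne i$, and $u=h_{S_i}+v-1$ for $j=i$. This gives $\mathcal D_{Y_i}(v,h_{S_j})=-\mathbf 1[j=i]\,\Gamma_i$.

An edge between two source cores contributes nothing to the last sum, because $v(x)=0$. An edge between two target cores contributes nothing, because $h_{S_j}$ vanishes at both ends. For every other edge, $\sum_j|h_{S_j}(x)-h_{S_j}(y)|\le2$. This proves the first claim.

For the second claim, put $\theta_0=0$ and $\theta_D=1$, and let $\theta_d$ be the mean of $v$ on $A_d$ for $0<d<D$. For $x\in A_{d-1}$ and $y\in A_d$,
$$(\theta_d-\theta_{d-1})^2\le3\big[(\theta_d-v(y))^2+(v(y)-v(x))^2+(v(x)-\theta_{d-1})^2\big].$$
Multiply by $w(x,y)$ and sum over $x$, $y$ and $d$. Each interior set appears twice and satisfies (2). Each end set appears once and satisfies (4), applied to $v$ or to $1-v$. Hence
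$$\frac\omega D\le\omega\sum_{d=1}^D(\theta_d-\theta_{d-1})^2\le\frac6\lambda\,\mathcal D_{Y_i}(v)=\frac{12\,\Gamma_i}{\gamma^2}.$$
This is the stated bound on $\Gamma_i$. ∎

**Remark E.1.** In Theorem 3.2, $\log(e/\kappa)$ cannot be replaced by $\log(e/\alpha)$. Let each of $S_1,S_2,T_1,T_2$ be a path with edge weights $2^{-1},\dots,2^{-\ell}$. Join the light ends of $T_i$ and $S_i$ with weight $\alpha2^{-\ell}$. Join the heavy ends of $T_i$ and $S_{3-i}$ with half that weight, and normalize.

The max-expansion is at most $\alpha$, and the geometric decay of the weights gives $\gamma\ge1/6$. Taking the clusters as cores, we have $j(i)=i$, $\rho=3\Delta$ and $\log(1/\kappa)=\Theta(\ell+\log(1/\alpha))$.

For $k=N$, the PFA scores are exactly $P^t\mathbf 1_{S_j}$. In $t\le\ell$ steps, the walk from the heavy end of $T_i$ can reach $S_{3-i}$ but cannot reach $S_i$. That vertex carries a constant fraction of the mass of $T_i$, and it is misclassified. Choosing $\log(1/\alpha)\ll t=\ell\ll1/\alpha$ gives constant disagreement, although $t\alpha+\log(e/\alpha)/t\to0$.
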